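\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{Convergence of Gibbs Sampling, Body by Body:\\ Chord Lengths and Covariance Control Coordinate Hit-and-Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
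Coordinate Hit-and-Run (CHAR) is the Gibbs sampler for the uniform distribution on a convex body $K\subset\R^n$. Its known guarantees for general bodies depend on an inscribed ball or similar shape and can be far from the truth for a given $K$. We bound the warm-start mixing time of each individual body from both sides. Let $\Gamma$ be the covariance matrix of $K$ when every coordinate is measured in units of its average chord length. Let $\Delta\le n$ be the largest number of coordinates that share a constraint with a single coordinate. We prove that the mixing time lies between $\Omega(n\norm\Gamma)$ and $O^*(n\Delta\norm\Gamma)$, and that the factor $\Delta$ cannot be improved. For bounded $\Delta$ this determines the mixing time up to logarithms. A refined form of the upper bound is, up to logarithms, never worse than the cubic bound of Kook and Vempala. It gains a factor of $n$ over their bound, with matching lower bounds, for bodies sandwiched between cubes and for bodies containing a unit segment parallel to each axis.
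\end{abstract}

\section{Introduction}

Volume computation, integration and many methods of statistical inference rest on the ability to draw a random point from a high-dimensional convex body. The usual tool is a Markov chain, and the central question is how long it must run. The Gibbs sampler \cite{Tur} is popular in practice because each step changes one coordinate and is therefore cheap, especially when the constraints are sparse.

Polynomial bounds on its convergence are fairly recent. Suppose $K\subset\R^n$ contains a ball of radius $r$ and has covariance matrix $\Sigma$, and let $R^2=\mathrm{Tr}\,\Sigma$. Laddha and Vempala \cite{LV} proved that $O(n^9(R/r)^2M^2\eps^{-2}\log(M/\eps))$ steps bring an $M$-warm start within distance $\eps$ of uniform. For a body sandwiched between two axis-parallel cubes with side ratio $\rho$, Narayanan and Srivastava \cite{NS} obtained $O^*(n^7\rho^4)$ steps,\footnote{$O^*$ and $\Theta^*$ hide polylogarithmic factors. In our results the dependence on $M$ and $1/\eps$ is polylogarithmic too.} and Narayanan, Rajaraman and Srivastava \cite{NRS} obtained $O(n^9\rho^2\log(M/\eps))$. Fernandez \cite{Fer} reached $O^*(n^6\rho^2)$, and allowed any unconditional body in place of the cube. The strongest result to date is due to Kook and Vempala \cite{KV}. They show that the spectral gap is $\Omega(r^2/(n^3\norm\Sigma\log n))$, which gives $O^*(n^3\norm\Sigma/r^2)$ steps.

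Even the last bound is off by a factor of $n^2$ for the cube. It also changes when the coordinates are rescaled, although the chain does not. For Gaussian targets much more is known: the rate is determined by linear functions, hence by the covariance and the conditional variances \cite{Amit}. This paper shows to what extent the same is true for convex bodies.

\paragraph{Coordinate Hit-and-Run.} The chain is given in Algorithm~\ref{alg}. It is reversible with respect to the uniform distribution $\pi$ on $K$. We write $\tau(M,\eps)$ for the number of steps it needs to reach total variation distance $\eps$ from every $M$-warm start.

\begin{algorithm}[ht]
\caption{Coordinate Hit-and-Run (CHAR)}\label{alg}
\textbf{Input:} a point $x\in K$ and a number of steps $t$.

\For{$k=1,\dots,t$}{
Draw $i$ uniformly from $\{1,\dots,n\}$.

Replace $x$ by a uniform point of $K\cap(x+\R e_i)$.
}
\textbf{Output:} $x$.
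\end{algorithm}

Our bounds use two pieces of data about $K$. The first is metric. Let $\Omega_i$ be the projection of the interior of $K$ onto $e_i^\perp$, and set
\[
h_i=\frac{\vol_{n-1}(\Omega_i)}{\vol(K)},\qquad \Gamma=\Diag(h)\,\Sigma\,\Diag(h).
\]
Thus $1/h_i$ is the average length of a chord in direction $e_i$. The second is combinatorial.

\begin{definition}[Interaction]
Let $N(j)$ consist of $j$ and all $i$ such that $\nu_i\nu_j\ne0$ at some boundary point where $K$ has a unique outer unit normal $\nu$. Put $\Delta=\max_j|N(j)|$ and
\[
\Lambda=\min\Big\{\max_j\sum_{i\in N(j)}w_i\;:\;\Diag(w)\succeq\Gamma\Big\}.
\]
\end{definition}

For a polytope, $i\in N(j)$ when some facet inequality involves both $x_i$ and $x_j$. The quantities $\Gamma,\Delta,\Lambda$ are unchanged by rescaling coordinates. Every feasible $w$ has $\max_iw_i\ge\norm\Gamma$, and $w_i=\norm\Gamma$ is feasible, so
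\[
\norm\Gamma\le\Lambda\le\Delta\norm\Gamma .
\]
Here is the main result. Throughout, $n\ge2$ and $C$ denotes a universal constant that may change from line to line.

\begin{theorem}\label{thm:main}
For every convex body $K\subset\R^n$, every $M\ge4$ and every $0<\eps\le1/4$,
\[
\frac{n\norm\Gamma}{256}\;\le\;\tau(M,\eps)\;\le\;C\,n\Lambda\,\log^8\frac{nM\Lambda}{\eps}.
\]
\end{theorem}

So the mixing time is $\Theta^*(n\norm\Gamma)$ for every body with bounded $\Delta$. For the cube this is $\Theta^*(n)$. For the order simplex $0\le x_1\le\dots\le x_n\le1$, which has $\Delta\le3$, $h_i=n$ and $\norm\Sigma=\Theta(1)$, it is $\Theta^*(n^3)$, in agreement with \cite{RW}. The bound of \cite{KV} gives $n^3$ and $n^5$ for these two bodies. Dense constraints with coefficients of comparable size need not be counted in $\Delta$ (Theorem~\ref{thm:balanced}). In general, however, the factor $\Delta$ is necessary (Theorem~\ref{thm:lower}).

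The theorem also gives worst-case bounds that involve no sparsity. Recall that a convex body is \emph{unconditional} if it is invariant under sign changes of the coordinates.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If $K$ contains a ball of radius $r$, then $\Lambda\le n^2\norm\Sigma/(4r^2)$, and CHAR mixes in $O^*(n^3\norm\Sigma/r^2)$ steps.
\item[(b)] If $x_0+Q\subseteq K\subseteq y_0+\rho Q$ for an unconditional convex body $Q$, then $\Lambda\le4n^2\rho^2$, and CHAR mixes in $O^*(n^3\rho^2)$ steps.
\item[(c)] If $K$ contains a unit segment parallel to each axis, then $\Lambda\le n^3\norm\Sigma$, and CHAR mixes in $O^*(n^4R^2)$ steps. The segments need not meet.
\end{enumerate}
\end{corollary}

Part (a) says that Theorem~\ref{thm:main} contains the mixing bounds of \cite{LV} and \cite{KV} up to logarithms. It does not improve on \cite{KV}, which has fewer logarithms and remains the better bound from an exponentially cold start. In (b) with $Q$ a cube, \cite{KV} gives $O^*(n^4\rho^2)$. In (c) the inradius can be of order $1/n$, and \cite{KV} gives $O^*(n^5R^2)$. We show in Section~\ref{sec:lower} that our bounds in these two cases are optimal up to logarithms.

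The upper bound comes from a weak Poincar\'e inequality. Let $P_if$ denote the average of $f$ along chords in direction $e_i$, and let $\D(f)=\sum_i\E_\pi(f-P_if)^2$.

\begin{theorem}\label{thm:poincare}
Let $K\subset\R^n$ be a convex body and $\lambda=\Lambda\log n$. For every Borel function $f:K\to[-1,1]$ and every $0<s\le1/2$,
\[
\Var_\pi f\le C\lambda\log^6(1/s)\,\D(f)+Cn\sqrt\lambda\,s .
\]
\end{theorem}

As in \cite{KV}, the proof tests $f$ against the divergence of a vector field $u$. Their field vanishes on the boundary, and they pay for this with a factor $n^2/r^2$. Ours is the gradient of the solution of a Neumann problem, a device used for convex bodies by Klartag \cite{Kla09}. It obeys dimension-free estimates, but it is only tangent to the boundary, so a boundary term remains. The new part of the argument is the control of this term, in two steps.

First, the chord averages of $f$ in different directions nearly agree at a boundary point (Lemma~\ref{lem:rect}). This is a two-dimensional fact, and with tangency it cancels the main part of the term. Second, a Hardy inequality (Lemma~\ref{lem:hardy}) shows that unusually short chords cost only logarithms. Its proof uses Gaussian localization in the spirit of \cite{Eld,CE} and McCann's displacement convexity \cite{McC}. Transport maps have been applied to the Gibbs sampler in other ways in \cite{ALZ,Fer}.

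\subsection{Preliminaries.}

\begin{itemize}
\item \textbf{Norms}: For functions on $K$, the symbols $\E$, $\langle\cdot,\cdot\rangle$ and $\norm\cdot$ refer to $\pi$, and $\norm v_{H^1}^2=\norm v^2+\norm{\nabla v}^2$. For matrices, $\norm\cdot$ is the operator norm.
\item \textbf{Chords}: An $i$-chord is a segment $K\cap(x'+\R e_i)$ with $x'\in\Omega_i$. Its endpoints are $z^\pm(x')$, and its length $\ell_i$ is a concave function of $x'$. We regard $\ell_i$ and $P_if$ as functions on $K$ that are constant on each $i$-chord, endpoints included.
\item \textbf{Transition operator}: Each $P_i$ is an orthogonal projection in $L^2(\pi)$. CHAR has transition operator $P=\frac1n\sum_iP_i$, so $0\preceq P\preceq I$ and $\D(f)=n\langle f,(I-P)f\rangle$. A distribution $\mu$ is $M$-warm if $\mu\le M\pi$.
\item \textbf{Boundary}: Let $dS$ be surface measure on $\partial K$ divided by $\vol(K)$. Almost every boundary point is \emph{regular}, that is, has a unique outer unit normal $\nu$. A regular point with $\nu_i\ne0$ is an endpoint of an $i$-chord, and
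\begin{equation}\label{eq:area}
\int_{\partial K}g\,|\nu_i|\,dS=\frac1{\vol(K)}\int_{\Omega_i}\big(g(z^+)+g(z^-)\big)\,dx' .
\end{equation}
Boundary values of $H^1$ functions are traces. They agree with the endpoint limits on almost every chord.
\item \textbf{Poincar\'e constant}: $C_P$ is the least constant with $\Var\,v\le C_P\norm{\nabla v}^2$ for all $v\in H^1(K)$. Conditioning on the other coordinates and applying Jensen's inequality gives $\Sigma_{ii}\ge\E\ell_i^2/12\ge1/(12h_i^2)$, since $\E[1/\ell_i]=h_i$. Hence $\Lambda\ge\norm\Gamma\ge1/12$, and $h_i^2\ge1/12$ whenever $C_P\le1$.
\end{itemize}

Besides the Pr\'ekopa--Leindler inequality and the $L^2$ bound for the one-dimensional maximal function, we use the following known results.

\begin{enumerate}
\item[(F1)] $C_P\le C_0\norm\Sigma\log n$ for a universal $C_0$ \cite{Kla23}. (The recent proof of the KLS conjecture, see \cite{BKL}, removes $\log n$ here and lowers the exponent in Theorem~\ref{thm:main} to $7$.)
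\item[(F2)] The density proportional to $e^{-|x-y|^2/(2r^2)}$ on $K$ has Poincar\'e constant at most $r^2$ \cite{BL}.
\item[(F3)] If $C_P\le1$, every $1$-Lipschitz $\psi$ with mean zero has $\E e^\psi\le3$ \cite{BoL}.
\item[(F4)] Let $q>1$, and let $(X_0,X_1)$ be an optimal coupling, for the Wasserstein distance $\W_q$, of two distributions with bounded densities on $K$. If $\mu_t$ is the law of $(1-t)X_0+tX_1$, then $\KL(\mu_t\,|\,\pi)$ is convex in $t\in[0,1]$. See \cite{McC} for $q=2$ and \cite[Proposition 9.3.9]{AGS} in general.
\item[(F5)] On a smooth bounded convex domain, an $H^2$ function $\phi$ with $\nabla\phi\cdot\nu=0$ satisfies $\int\sum_{i,j}(\partial_{ij}\phi)^2\le\int(\dv\nabla\phi)^2$ \cite[Section 3.1]{Gri}. The Neumann heat semigroup $T_t$ of such a domain satisfies $|\nabla T_tf|\le\norm f_\infty/\sqrt{2t}$ \cite[Chapter 3]{Wang}.
\item[(F6)] A log-concave density on $\R$ with variance $b^2$ is at most $1/b$ \cite[Lemma 5.5]{LoV}.
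\end{enumerate}

\section{The Poincar\'e inequality}

We begin with the comparison of chord averages. For a Borel function $f:K\to[-1,1]$, let $f_j=f-P_jf$ in the interior of $K$ and $f_j=0$ elsewhere.

\begin{definition}[Maximal deviation]
For $x\in K$, let
\[
m_j(x)=\max\Big\{|f_j(x)|,\ \sup_{a\ne0}\frac1a\int_0^a|f_j(x+te_j)|\,dt\Big\},\qquad G_{ij}=\max\{m_i,m_j\}.
\]
\end{definition}

Clearly $m_j\le2$. The maximal inequality, applied on each line parallel to $e_j$, gives $\norm{m_j}\le C\norm{f_j}$.

\begin{lemma}[Rectangles]\label{lem:rect}
At every regular point $z$ with $\nu_i\nu_j\ne0$,
\[
|P_if(z)-P_jf(z)|\le6P_iG_{ij}(z)+6P_jG_{ij}(z).
\]
\end{lemma}

\begin{proof}
Assume $i\ne j$. After reflections, the two chords at $z$ are $z+[0,\ell_i]e_i$ and $z+[0,\ell_j]e_j$. Take $0<a<\ell_i/2$ and $0<b<\ell_j/2$. The point $z+ae_i+be_j$ is the midpoint of $z+2ae_i$ and $z+2be_j$, so it lies in the interior of $K$. Let $F=P_if-P_jf$. Its first term does not depend on $x_i$ and its second does not depend on $x_j$. It therefore obeys the parallelogram rule for the wave equation,
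\[
F(z)=F(z+ae_i)+F(z+be_j)-F(z+ae_i+be_j).
\]
At the three points on the right, $F=f_j-f_i$. Now average over $a$ and $b$. The first two terms are bounded by $2G_{ij}(z+ae_i)$ and $2G_{ij}(z+be_j)$. In the third, the average of $|f_j|$ over $b$ is at most $G_{ij}(z+ae_i)$, and the average of $|f_i|$ over $a$ is at most $G_{ij}(z+be_j)$. Finally, the average of $G_{ij}$ over half a chord is at most twice its average over the whole chord.
\end{proof}

The next six lemmas concern a single direction $e_i$, so we write $\ell=\ell_i$ and $h=h_i$. The first is a standard fact about distributions with increasing hazard rate.

\begin{lemma}\label{lem:concave}
Let $\mu$ be a log-concave probability measure on a convex set, and let $\xi>0$ be a concave function on that set with finite mean $\bar\xi$. Then $\mu(\xi\le a)\le a/\bar\xi$ for all $a>0$, and $\int\xi^3d\mu\le6\bar\xi^3$.
\end{lemma}

\begin{proof}
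By Pr\'ekopa--Leindler, $\Phi(t)=\mu(\xi>t)$ is log-concave. Since $\Phi(0)=1$, we have $\Phi(t+a)\le\Phi(t)\Phi(a)$. Integrating over $t\ge0$ gives $U(a):=\int_a^\infty\Phi\le\bar\xi\,\Phi(a)$. As $U(a)\ge\bar\xi-a$, the first claim follows. Also $U\le-\bar\xi U'$, so $U(t)\le\bar\xi e^{-t/\bar\xi}$, and $\int\xi^3d\mu=6\int_0^\infty tU(t)\,dt\le6\bar\xi^3$.
\end{proof}

For a positive, continuous, log-concave probability density $p$ on $K$, define
\[
H(p)=\int_{\Omega_i}\sup_tp(x'+te_i)\,dx' .
\]
For the uniform density, $H(p)=h$.

\begin{lemma}[Short chords are rare]\label{lem:short}
For every $a>0$, $\int_{\{\ell\le a\}}p\le a^2H(p)^2$.
\end{lemma}

\begin{proof}
Let $\mu$ be the log-concave probability measure with density $e^{-\theta}/H(p)$ on the convex set $\{(x',\theta):x'\in\Omega_i,\ e^{-\theta}<\sup_tp(x'+te_i)\}$. Let $\xi(x',\theta)$ be the length of $\{t:p(x'+te_i)>e^{-\theta}\}$. This is a chord length of the epigraph of $-\log p$, so $\xi$ is concave. Moreover $0<\xi\le\ell$ and $\int\xi e^{-\theta}d\theta=\int p(x'+te_i)\,dt$. Thus $\bar\xi=1/H(p)$, and Lemma~\ref{lem:concave} gives
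\[
\int_{\{\ell\le a\}}p=H(p)\int_{\{\ell\le a\}}\xi\,d\mu\le H(p)\,a\,\mu(\xi\le a)\le a^2H(p)^2.\qedhere
\]
\end{proof}

We will apply this to Gaussians restricted to $K$, and so we need to bound $H(p)$ for them. The first step is to show that a slowly varying weight cannot put much mass on the boundary.

\begin{lemma}\label{lem:weight}
Suppose $C_P\le1$ and $0<\delta\le1/2$. If $g:K\to[\delta,2]$ and $\log g$ is $\beta$-Lipschitz, then
\[
\int_{\partial K}g\,|\nu_i|\,dS\le Ch\big(1+\beta\log(1/\delta)\big)\,\E g .
\]
\end{lemma}

\begin{proof}
Let $K_a=\{x:x\pm ae_i\in K\}$ and fix $a=1/(4h)$. Then $\pi(K\setminus K_a)\le2ah=1/2$. Let $\mu_0=g\pi/\E g$ and $\mu_1=\pi(\cdot\,|\,K_a)$. Their densities with respect to $\pi$ are at most $2/\delta$ and $2$. If $\mu\le B\pi$ and $\psi$ is as in (F3), Jensen's inequality gives $\int\psi\,d\mu\le\log(3B)$. By Kantorovich duality and the triangle inequality,
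\[
\W_1(\mu_0,\mu_1)\le\log(6/\delta)+\log6\le C\log(1/\delta).
\]

Take $q>1$, and let $X_t=(1-t)X_0+tX_1$ and $\mu_t$ be as in (F4). By convexity of $K$, the measure $\mu_t$ is supported on $K_{ta}$. Write $\varphi=\log(d\mu_0/d\pi)$, which is $\beta$-Lipschitz. Since $\KL(\mu_0|\pi)=\E\varphi(X_0)\ge0$ and $\KL(\mu_1|\pi)\le\log2$, (F4) gives
\begin{align*}
\KL(\mu_t|\mu_0)&=\KL(\mu_t|\pi)-\E\varphi(X_t)\le t\log2+\E\varphi(X_0)-\E\varphi(X_t)\\
&\le t\big(\log2+\beta\,\W_q(\mu_0,\mu_1)\big).
\end{align*}
On the other hand, $\KL(\mu_t|\mu_0)\ge-\log\mu_0(K_{ta})\ge\mu_0(K\setminus K_{ta})$. Since $K$ is bounded, $\W_q\to\W_1$ as $q\downarrow1$. Therefore
\[
\frac{\mu_0(K\setminus K_{ta})}{ta}\le4h\big(\log2+C\beta\log(1/\delta)\big).
\]
By \eqref{eq:area}, the left side tends to $\int_{\partial K}g|\nu_i|\,dS/\E g$ as $t\downarrow0$.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
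Suppose $C_P\le1$, $0<r\le1$ and $0<\delta\le1/2$. Let $Y=X+rZ$, where $X\sim\pi$ and $Z$ is an independent standard Gaussian vector. Let $p_Y$ be the conditional density of $X$ given $Y$. With probability at least $1-\delta$,
\[
H(p_Y)\le C\,\frac hr\,\log^{3/2}(1/\delta).
\]
\end{lemma}

\begin{proof}
Let $A\subseteq\R^n$ be any Borel set with $\Pr(Y\in A)\ge\delta$. Put $g(x)=\delta+\Pr(x+rZ\in A)$, so that $\E g\le2\Pr(Y\in A)$. Let $b=\sqrt{2\log(1/\delta)}\ge1$. For a unit vector $e$, split according to whether $|Z\cdot e|\le b$ to get
\begin{equation}\label{eq:gauss}
\E\big[|Z\cdot e|\,\one_A(x+rZ)\big]\le b\Pr(x+rZ\in A)+e^{-b^2/2}\le b\,g(x).
\end{equation}
Since $\nabla g(x)=r^{-1}\E[Z\one_A(x+rZ)]$, the function $\log g$ is $(b/r)$-Lipschitz.

The density $p_y(x)$ is proportional to $e^{-|x-y|^2/(2r^2)}$ on $K$. On each chord,
\[
2\sup p_y\le p_y(z^+)+p_y(z^-)+\int_{\rm chord}|\partial_ip_y| .
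\]
Integrate this over $\Omega_i$, and then over $y\in A$ against the law of $Y$. Using Bayes' rule and \eqref{eq:area}, and then Lemma~\ref{lem:weight} and \eqref{eq:gauss}, we obtain
\begin{align*}
2\,\E[H(p_Y)\one_A(Y)]&\le\int_{\partial K}g\,|\nu_i|\,dS+\frac1r\,\E[|Z_i|\one_A(Y)]\\
&\le\Big(Ch\big(1+\tfrac br\log(1/\delta)\big)+\tfrac br\Big)\E g .
\end{align*}
Recall that $h^2\ge1/12$. So the mean of $H(p_Y)$ given $Y\in A$ is at most $Chr^{-1}\log^{3/2}(1/\delta)$. The set of $y$ for which $H(p_y)$ exceeds this value must therefore have probability less than $\delta$.
\end{proof}

We can now show that, in an integral against a smooth function, chord lengths may be replaced by their average. From here on, $0<s\le1/2$ and $L=\log(1/s)$.

\begin{lemma}[Hardy inequality]\label{lem:hardy}
Suppose $C_P\le1$, and let $W=\ell^{-2}\one\{\ell\ge s/h\}$. Every $v\in H^1(K)$ with $|v|\le2$ satisfies
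\[
\norm{v\sqrt W}\le Ch\big(L^3\norm v_{H^1}+s\big).
\]
\end{lemma}

\begin{proof}
Pointwise, $W\le h^2+\int_{s/h}^{1/h}2a^{-3}\one\{\ell\le a\}\,da$. So Lemma~\ref{lem:short} gives $\int Wp\le h^2+2L\,H(p)^2$. By Lemma~\ref{lem:local} with $\delta=s^6$, for each $r\le1$ we have
\begin{equation}\label{eq:cond}
\E[W(X)\,|\,Y]\le CL^4h^2/r^2\quad\text{outside an event of probability at most }s^6 .
\end{equation}
We also have $W\le h^2/s^2$ everywhere.

Let $B$ be a standard Brownian motion in $\R^n$, independent of $X$. For $0\le k\le J=\lceil\log_2(1/s)\rceil$, set
\[
r_k=2^{-k},\qquad Y_k=X+B(r_k^2),\qquad v_k=\E[v(X)\,|\,Y_k].
\]
By (F2), $\E(v(X)-v_k)^2\le r_k^2\norm{\nabla v}^2$. Let $d_0=v_0$ and $d_k=v_k-v_{k-1}$ for $k\ge1$. Then $|d_k|\le4$ and $\E d_k^2\le9r_k^2\norm v_{H^1}^2$ for all $k$. For $k\ge1$, the variable $d_k$ is a function of $Y_k$ and $Y_{k-1}-Y_k$, and the latter is independent of $(X,Y_k)$. Hence for all $k$, by \eqref{eq:cond},
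\[
\E[d_k^2W(X)]=\E\big[d_k^2\,\E[W(X)|Y_k]\big]\le CL^4h^2\norm v_{H^1}^2+16h^2s^4 .
\]
Since $r_J\le s$, we also have $\E[(v(X)-v_J)^2W(X)]\le h^2\norm{\nabla v}^2$. Now apply the triangle inequality to $v(X)=\sum_kd_k+(v(X)-v_J)$, and use $J+1\le CL$ and $Ls\le1$.
\end{proof}

\begin{lemma}[Boundary estimate]\label{lem:trace}
Suppose $C_P\le1$. If $v\in H^1(K)$, $|v|\le2$, and $G:K\to[0,2]$ is Borel, then
\[
\int_{\partial K}|v|\,(P_iG)\,|\nu_i|\,dS\le Ch\big(L^3\norm v_{H^1}\norm G+s\big).
\]
\end{lemma}

\begin{proof}
We use \eqref{eq:area}. By Lemma~\ref{lem:concave} for the uniform measure on $\Omega_i$, the chords with $\ell<s/h$ make up at most a fraction $s$ of $\Omega_i$. They contribute at most $8hs$. On almost every other chord,
\[
|v(z^+)|+|v(z^-)|\le\int_{\rm chord}\Big(\frac{2|v|}\ell+|\partial_iv|\Big).
\]
By Cauchy--Schwarz these chords contribute at most $(2\norm{v\sqrt W}+\norm{\partial_iv})\norm{P_iG}$. Conclude with Lemma~\ref{lem:hardy}, $\norm{P_iG}\le\norm G\le2$ and $h^2\ge1/12$.
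\end{proof}

The last ingredient is the vector field. Its construction is classical (see \cite[Section 3.2]{Gri}), and we include it to display the constants.

\begin{lemma}[Neumann field]\label{lem:field}
Suppose $C_P\le1$, $|f|\le1$ and $\E f=0$. There is $u\in H^1(K;\R^n)$ with $u\cdot\nu=0$ almost everywhere on $\partial K$ and
\[
|u|\le2,\qquad\sum_i\norm{u_i}_{H^1}^2\le\norm f^2,\qquad-\langle f,\dv u\rangle\ge\tfrac12\norm f^2 .
\]
\end{lemma}

\begin{proof}
Extend $f$ by zero, and take smooth convex bodies $K^{(k)}\supseteq K$ that converge to $K$. On $K^{(k)}$, the function $\phi_k=\int_0^\infty e^{-t}T_tf\,dt$ is the $H^2$ solution of $\phi_k-\dv\nabla\phi_k=f$ with Neumann boundary condition. By (F5), $|\nabla\phi_k|\le\int_0^\infty e^{-t}(2t)^{-1/2}dt<2$. Squaring the equation, integrating by parts and using (F5) again,
\[
\int_{K^{(k)}}\Big(\phi_k^2+2|\nabla\phi_k|^2+\sum_{i,j}(\partial_{ij}\phi_k)^2\Big)\le\int_Kf^2 .
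\]
Let $\phi$ be a weak limit in $H^2(K)$ of a subsequence, and let $u=\nabla\phi$. The first two bounds pass to the limit. Since $\vol(K^{(k)}\setminus K)\to0$, so does the weak form of the equation:
\[
\langle\phi,\psi\rangle+\langle\nabla\phi,\nabla\psi\rangle=\langle f,\psi\rangle
\]
for smooth $\psi$, and hence for all $\psi\in H^1(K)$. By Green's formula, $-\dv u=f-\phi$ and $u\cdot\nu=0$. Taking $\psi=1$ gives $\E\phi=0$. Taking $\psi=\phi$ and using $C_P\le1$ gives $2\norm\phi^2\le\norm f\norm\phi$. Therefore $\langle f,f-\phi\rangle\ge\norm f^2/2$.
\end{proof}

We now assemble these pieces.

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Replacing $f$ by $(f-\E f)/2$, we may assume $\E f=0$. Let $w$ attain the minimum that defines $\Lambda$. Multiply the $i$-th coordinate by $h_i/\sqrt{C_0w_i\log n}$, which does not affect the statement. The new covariance matrix is at most $I/(C_0\log n)$, and the new $h_i^2$ equals $C_0w_i\log n$. By (F1), we may therefore assume
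\begin{equation}\label{eq:normal}
C_P\le1,\qquad\sum_{i\in N(j)}h_i^2\le C_0\lambda\quad\text{for all }j .
\end{equation}

Let $u$ be the field of Lemma~\ref{lem:field}. Since $P_if$ is constant on $i$-chords, integration along each chord gives $\langle P_if,\partial_iu_i\rangle=\int_{\partial K}(P_if)u_i\nu_i\,dS$. Writing $f=f_i+P_if$ in the $i$-th term of $\langle f,\dv u\rangle$ and applying Cauchy--Schwarz, we get
\begin{equation}\label{eq:split}
\tfrac12\norm f^2\le\sqrt{\D(f)}\,\norm f+\int_{\partial K}\Big|\sum_iu_i\nu_iP_if\Big|\,dS .
\end{equation}
Here and below, terms with $\nu_i=0$ are omitted.

Let $G_i=\max_{j\in N(i)}m_j$. Fix a regular point $z$ at which $u\cdot\nu=0$. Among the indices with $\nu_j\ne0$, choose $j$ to minimize $P_jG_j(z)$. If $\nu_i\ne0$, then $i$ and $j$ interact, so $G_{ij}\le\min\{G_i,G_j\}$. Lemma~\ref{lem:rect} then gives $|P_if(z)-P_jf(z)|\le12P_iG_i(z)$. By tangency,
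\[
\Big|\sum_iu_i\nu_iP_if\Big|=\Big|\sum_iu_i\nu_i(P_if-P_jf)\Big|\le12\sum_i|u_i|\,(P_iG_i)\,|\nu_i|\qquad\text{at }z .
\]
By Lemma~\ref{lem:trace} and Cauchy--Schwarz, the integral in \eqref{eq:split} is at most
\begin{equation}\label{eq:boundary}
C\sum_ih_i\big(L^3\norm{u_i}_{H^1}\norm{G_i}+s\big)\le CL^3\norm f\Big(\sum_ih_i^2\norm{G_i}^2\Big)^{1/2}+Cs\sum_ih_i .
\end{equation}
The interaction relation is symmetric, so the maximal inequality and \eqref{eq:normal} give
\[
\sum_ih_i^2\norm{G_i}^2\le C\sum_j\norm{f_j}^2\sum_{i\in N(j)}h_i^2\le C\lambda\,\D(f).
\]
Also $\sum_ih_i\le Cn\sqrt\lambda$. Since $\lambda$ and $L$ are bounded below by positive constants, \eqref{eq:split} becomes
\[
\norm f^2\le CL^3\sqrt{\lambda\D(f)}\,\norm f+Cn\sqrt\lambda\,s .
\]
The first term on the right is at most $\frac12\norm f^2+C\lambda L^6\D(f)$, and the theorem follows.
\end{proof}

\section{Mixing time}

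This section derives the upper bounds on $\tau$ from Theorem~\ref{thm:poincare}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\mu$ be $M$-warm, and put $F_t=d(\mu P^t)/d\pi-1=P^tF_0$. Then $\E F_t=0$ and $|F_t|\le M$. Apply Theorem~\ref{thm:poincare} to $F_t/M$ with $s=c\,\eps^2/(M^2n\sqrt\lambda)$, where $c>0$ is a small universal constant. This gives
\[
\norm{F_t}^2\le C\lambda L^6\,\D(F_t)+\eps^2/2,\qquad L\le C\log(nM\Lambda/\eps).
\]
Since $P^2\preceq P$, as long as $\norm{F_t}>\eps$ we have
\[
\norm{F_{t+1}}^2\le\norm{F_t}^2-\frac{\D(F_t)}n\le\Big(1-\frac1{Cn\lambda L^6}\Big)\norm{F_t}^2 .
\]
The norms $\norm{F_t}$ do not increase and $\norm{F_0}\le M$. Hence $\norm{F_t}\le\eps$ once $t\ge Cn\lambda L^6\log(M/\eps)$. The total variation distance is at most $\norm{F_t}/2$. Substituting $\lambda=\Lambda\log n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
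Suppose $x_0+Q\subseteq K$ with $Q$ unconditional, and let $q\in Q$ have nonnegative entries. At a regular point $z$ we have $\sum_iq_i|\nu_i|\le(z-x_0)\cdot\nu$. By \eqref{eq:area} and the divergence theorem,
\begin{equation}\label{eq:Q}
2\sum_iq_ih_i\le\int_{\partial K}(z-x_0)\cdot\nu\,dS=n .
\end{equation}

(a) The vector $w_i=\norm\Sigma h_i^2$ is feasible, so $\Lambda\le\norm\Sigma\sum_ih_i^2$. Taking $Q$ to be the ball of radius $r$ in \eqref{eq:Q} gives $\sum_ih_i^2\le n^2/(4r^2)$.

(b) Let $\gamma_i=h_i\sqrt{\Sigma_{ii}}$. Since $|\Gamma_{ij}|\le\gamma_i\gamma_j$, Cauchy--Schwarz shows that $w_i=\gamma_i\sum_j\gamma_j$ is feasible. So $\Lambda\le(\sum_i\gamma_i)^2$. For $X\sim\pi$, the vector with entries $q_i=\E|X_i-(y_0)_i|/\rho$ lies in $Q$, and (F6) gives $\rho q_i\ge\sqrt{\Sigma_{ii}}/4$. By \eqref{eq:Q}, $\sum_i\gamma_i\le2n\rho$.

(c) The mean of a nonnegative concave function on an $(n-1)$-dimensional convex body is at least $1/n$ times its maximum. Applied to $\ell_i$, this gives $h_i\le n$. As in (a), $\Lambda\le\norm\Sigma\sum_ih_i^2\le n^3\norm\Sigma\le n^3R^2$.
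\end{proof}

A single dense constraint makes $\Delta=n$, but it does no harm if its coefficients are comparable. For $\kappa\ge1$, call a regular point \emph{$\kappa$-balanced} if the largest of the $n$ numbers $|\nu_i|/h_i$ is at most $\kappa$ times their average. Define $\Delta_\kappa$ in the same way as $\Delta$, using only the regular points that are not $\kappa$-balanced. For example, the standard simplex and the cross-polytope have $\Delta_1=1$.

\begin{theorem}\label{thm:balanced}
For every $\kappa\ge1$, the upper bound in Theorem~\ref{thm:main} holds with $(\Delta_\kappa+\kappa^2)\norm\Gamma$ in place of $\Lambda$.
\end{theorem}

\begin{proof}
It suffices to prove Theorem~\ref{thm:poincare} with $\lambda=(\Delta_\kappa+\kappa^2)\norm\Gamma\log n$. Rescale as in its proof, using $w_i=\norm\Gamma$. Then $C_P\le1$ and all $h_i$ equal $h=\sqrt{C_0\norm\Gamma\log n}$. The argument leading to \eqref{eq:boundary} shows that the unbalanced points contribute at most $Ch(L^3\sqrt{\Delta_\kappa\D(f)}\norm f+ns)$ to the integral in \eqref{eq:split}.

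At a balanced point, $|\nu_i\nu_j|/|\nu|_1\le(\kappa/n)\min\{|\nu_i|,|\nu_j|\}$, where $|\nu|_1=\sum_k|\nu_k|$. Tangency and Lemma~\ref{lem:rect} give
\[
\Big|\sum_iu_i\nu_iP_if\Big|=\Big|\sum_{i,j}u_i\frac{\nu_i|\nu_j|}{|\nu|_1}(P_if-P_jf)\Big|\le\frac{6\kappa}n\sum_{i,j}|u_i|\big(|\nu_i|P_iG_{ij}+|\nu_j|P_jG_{ij}\big).
\]
Apply Lemma~\ref{lem:trace} with $v=u_i$, in directions $e_i$ and $e_j$. The balanced points contribute at most
\[
\frac{C\kappa h}n\sum_{i,j}\Big(L^3\norm{u_i}_{H^1}\big(\norm{f_i}+\norm{f_j}\big)+s\Big)\le C\kappa h\big(L^3\sqrt{\D(f)}\norm f+ns\big).
\]
The rest of the proof is unchanged.
\end{proof}

\section{Lower bound}\label{sec:lower}

We now prove the lower bound in Theorem~\ref{thm:main} and show that the upper bounds are attained.

\begin{theorem}\label{thm:lower}
For all $2\le d\le n$ and $T\ge1$, there is a polytope in $\R^n$ with $\Delta=d$ and $\norm\Gamma\le d^3T^2$ for which
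\[
\tau(4,1/4)\ge\frac{nd^4T^2}{4096}\ge\frac{n\Delta\norm\Gamma}{4096}.
\]
When $d=n$, it contains a unit segment parallel to each axis, and $\tau(4,1/4)\ge n^4R^2/4096$.
\end{theorem}

All our lower bounds come from the following form of the usual test function argument.

\begin{lemma}\label{lem:test}
Let $g$ be a bounded function on $K$ whose law under $\pi$ has density at most $1/b$. Then $\tau(4,1/4)\ge nb^2/(512\,\D(g))$.
\end{lemma}

\begin{proof}
Let $a_1$ and $a_2$ be a lower quartile and a median of $g$, so that $a_2-a_1\ge b/4$. The distribution $\mu=\pi(\cdot\,|\,g\le a_1)$ is $4$-warm. For the stationary chain $(X_t)$,
\[
\E\big(g(X_t)-g(X_0)\big)^2=2\langle g,(I-P^t)g\rangle\le2t\,\D(g)/n .
\]
By Markov's inequality, $\mu P^t(g\ge a_2)\le128\,t\,\D(g)/(nb^2)$. This probability must be at least $1/4$ for $\mu P^t$ to be within distance $1/4$ of $\pi$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
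Let $\alpha$ be a unit eigenvector for the top eigenvalue of $\Gamma$, and let $g(x)=\sum_i\alpha_ih_ix_i$. Its law is log-concave with variance $\norm\Gamma$, so by (F6) we may take $b^2=\norm\Gamma$. Lemma~\ref{lem:concave} on $\Omega_i$ gives $\E\ell_i^2=\int_{\Omega_i}\ell_i^3/\int_{\Omega_i}\ell_i\le6/h_i^2$. Hence $\D(g)=\sum_i\alpha_i^2h_i^2\,\E\ell_i^2/12\le1/2$. Lemma~\ref{lem:test} and $\tau(M,\eps)\ge\tau(4,1/4)$ complete the proof.
\end{proof}

The body in Theorem~\ref{thm:lower} is a prism over a simplex, with its axis along the diagonal. Single coordinates move fairly freely in it, but the smallest coordinate moves much more slowly than the average of the coordinates would suggest.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\one=(1,\dots,1)\in\R^d$ and $K=K'\times[0,1]^{n-d}$, where
\[
K'=\Big\{t\one+y\;:\;0\le t\le T,\ \ y\in\R^d_{\ge0},\ \ \sum_ky_k=1\Big\}.
\]
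Under $\pi$, the variables $t$ and $y$ are independent and uniform. The facet $t=0$ involves all $d$ coordinates, so $\Delta=d$. The body $K'$ contains $\one/d$ and each $\one/d+e_k$. It thus contains a unit segment along each axis, and all $h_k\le d$ as in Corollary~\ref{cor}(c). The covariance matrix of $K'$ has trace at most $dT^2/12+1\le dT^2$. So $\norm\Gamma\le d^3T^2$, and $R^2\le nT^2$ when $d=n$.

Let $g=\min_{k\le d}x_k=t+\min_ky_k$. Its density is at most $1/T$. For $k\le d$, the function $\min_{j\le d,\,j\ne k}x_j$ does not depend on $x_k$, and it differs from $g$ only when $x_k$ is the smallest of the $d$ coordinates. Since $P_k$ is an orthogonal projection,
\[
\D(g)\le\E\big(y_{(2)}-y_{(1)}\big)^2,
\]
where $y_{(1)}\le y_{(2)}$ are the two smallest entries of $y$. Write $y=\zeta/\sum_k\zeta_k$ with independent standard exponentials $\zeta_k$. Then $y$ is independent of $\sum_k\zeta_k$, whose second moment is $d(d+1)$. The gap $\zeta_{(2)}-\zeta_{(1)}$ is exponential with rate $d-1$. Therefore
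\[
\D(g)\le\frac2{(d-1)^2d(d+1)}\le\frac8{d^4},
\]
and Lemma~\ref{lem:test} with $b=T$ gives the claim.
\end{proof}

It remains to see that Corollary~\ref{cor}(b) is attained for cubes. For $n\ge3$ and $T\ge1$, take
\[
K=\{x\;:\;|x_1|\le T,\ \ |x_k|\le x_2-x_1\le1\text{ for }3\le k\le n\}.
\]
This body lies in $[-T-1,T+1]^n$ and contains the cube of side $2/5$ centered at $\frac35e_2$, so we may take $\rho=5(T+1)$. Its volume is $2^{n-1}T/(n-1)$ and $\vol_{n-1}(\Omega_2)=2^{n-1}T$, so $h_2=n-1$. Since $x_1$ and $x_2-x_1$ are independent, $\Sigma_{22}\ge T^2/3$. Theorem~\ref{thm:main} now gives $\tau\ge n(n-1)^2T^2/768=\Omega(n^3\rho^2)$.

We have not tried to minimize the power of the logarithm, and a smaller power would be useful for cold starts. A more basic open question is whether, for polytopes, $\Delta$ can be replaced by the largest number of variables that appear in a single constraint.

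\begin{thebibliography}{99}

\bibitem{AGS} Ambrosio, L., Gigli, N., Savar\'e, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkh\"auser (2008)

\bibitem{Amit} Amit, Y.: Convergence properties of the Gibbs sampler for perturbations of Gaussians. Ann. Statist. \textbf{24}, 122--140 (1996)

\bibitem{ALZ} Ascolani, F., Lavenant, H., Zanella, G.: Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858 (2024)

\bibitem{BKL} Bizeul, P., Klartag, B., Lehec, J.: Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474 (2026)

\bibitem{BoL} Bobkov, S., Ledoux, M.: Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Related Fields \textbf{107}, 383--400 (1997)

\bibitem{BL} Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal. \textbf{22}, 366--389 (1976)

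\bibitem{CE} Chen, Y., Eldan, R.: Hit-and-run mixing via localization schemes. Discrete Comput. Geom. \textbf{75}, 747--794 (2026)

\bibitem{Eld} Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. \textbf{23}, 532--569 (2013)

\bibitem{Fer} Fernandez V, M.: Improved $\ell_0$-isoperimetry for convex bodies via mass transport. arXiv:2608.27854 (2026)

\bibitem{Gri} Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman (1985)

\bibitem{Kla09} Klartag, B.: A Berry--Esseen type inequality for convex bodies with an unconditional basis. Probab. Theory Related Fields \textbf{145}, 1--33 (2009)

\bibitem{Kla23} Klartag, B.: Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, Paper 4 (2023)

\bibitem{KV} Kook, Y., Vempala, S.S.: Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878 (2026)

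\bibitem{LV} Laddha, A., Vempala, S.S.: Convergence of Gibbs sampling: Coordinate Hit-and-Run mixes fast. Discrete Comput. Geom. \textbf{70}, 406--425 (2023). arXiv:2009.11338

\bibitem{LoV} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms \textbf{30}, 307--358 (2007)

\bibitem{McC} McCann, R.J.: A convexity principle for interacting gases. Adv. Math. \textbf{128}, 153--179 (1997)

\bibitem{NRS} Narayanan, H., Rajaraman, A., Srivastava, P.: Sampling from convex sets with a cold start using multiscale decompositions. Probab. Theory Related Fields \textbf{191}, 1169--1232 (2025)

\bibitem{NS} Narayanan, H., Srivastava, P.: On the mixing time of coordinate Hit-and-Run. Combin. Probab. Comput. \textbf{31}, 320--332 (2022)

\bibitem{RW} Randall, D., Winkler, P.: Mixing points on an interval. In: Proc. ALENEX/ANALCO (2005)

\bibitem{Tur} Turchin, V.F.: On the computation of multidimensional integrals by the Monte-Carlo method. Theory Probab. Appl. \textbf{16}, 720--724 (1971)

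\bibitem{Wang} Wang, F.-Y.: Analysis for Diffusion Processes on Riemannian Manifolds. World Scientific (2014)

\end{thebibliography}
\end{document}
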